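# Global Optimization by Fejer Processes with Diminishing Random Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Fejer process with a convex compact attracting set $V\subset\mathbb R^n$ is disturbed by a diminishing subgradient step for a weakly convex function $f$ and by Gaussian noise with a logarithmically decaying temperature. It is assumed that the process stays attracted to $V$ and that the critical set of $f$ on $V$ has finitely many components, each connected by rectifiable curves. The process is shown to converge in probability to the set of global minimizers if the cooling constant exceeds the critical depth of $f$ on $V$, and to miss this set with positive probability if the constant is smaller. This threshold does not depend on the Fejer operators and requires no constraint qualification or error bound. If $V$ has interior points and the temperature is constant, the limit law is the Gibbs distribution. Attraction to $V$ is verified for the usual decomposition methods.

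**Keywords:** Fejer processes, global optimization, simulated annealing, weakly convex functions, projection methods, decomposition.

## INTRODUCTION

Fejer processes describe many algorithms that find a point of a convex set $V$ without projecting onto $V$ itself [1]. Nurminski [2] showed that a diminishing shift of the argument against a subgradient of a convex function directs such a process to the minimizers of this function on $V$ (see also [3]). The shift must point toward all the target points at once, which excludes multiextremal problems. It is also observed in [2] that a disturbance can be read either as noise or as a control. We use it in both roles and study the process

$$x^{s+1}=F_s(x^s+z^s),\qquad z^s=-\lambda_sg^s+\sqrt{2\lambda_s\theta_s}\,\xi^s. \tag{1}$$

Here, the $F_s$ are Fejer operators, $g^s$ is a subgradient at $x^s$ of a weakly convex function $f$, the $\xi^s$ are standard Gaussian vectors, $\lambda_s\to0$, and $t_s=\lambda_0+\dots+\lambda_{s-1}\to\infty$.

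The main result, Theorem 1, concerns the schedule $\theta_s\sim c/\ln t_s$. It assumes that $V$ is compact, that the process is attracted to $V$, and that the critical set satisfies a finiteness condition, which holds for semialgebraic data and generically. Let $c_*$ be the depth of the deepest nonglobal well of $f$ on $V$. For $c>c_*$, the probability that $f(x^s)$ exceeds the global minimum by $\delta$ is at most $t_s^{-\delta/c+o(1)}$. For $c<c_*$, convergence fails. Thus, replacing the exact projection by a Fejer algorithm does not change the threshold, even if $V$ has no interior points and no error bound is available.

This threshold is classical for simulated annealing on finite sets [4] and for diffusions with smooth potentials [5, 6]. Recursive algorithms were studied in [7–9], and a version with linear consensus steps in [10], under smoothness assumptions and further conditions on the steps. For sampling on a convex body, exact projections or penalties built from them were analyzed in [11–15]. We know of no earlier result of this kind for general Fejer operators. For nonsmooth $f$, Theorem 1 appears to be new even with exact projections.

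Process (1) need not be Markov or reversible. At a fixed temperature, it need not even approach the Gibbs distribution (Section 4). Our starting point is that no Fejer operator can increase the Moreau envelope of the problem, a Lyapunov function used for projected subgradient methods in [16]. We combine this with an embedded chain in the manner of [17] and with balance relations similar to those in [18].

## 1. NOTATION AND DEFINITIONS

Let $E=\mathbb R^n$, and let $V\subset E$ be nonempty, convex, and compact. We write $\Pi_V$ for the projector onto $V$, $\rho(x)$ for the distance to $V$, and $N_V$ for the normal cone.

Throughout, $f:E\to\mathbb R$ is *weakly convex*: $f+\mu\|\cdot\|^2/2$ is convex for some $\mu>0$. Its subdifferential $\partial f(x)$ is that of this convex function shifted by $-\mu x$. Let $L\ge1$ be a Lipschitz constant of $f$ on $\{\rho\le3\}$, and let $\Omega$ be the oscillation of $f$ on $\{\rho\le1\}$. Put $f_*=\min_Vf$ and $Z=\{v\in V:f(v)=f_*\}$.

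For $v\in V$, let $\partial f_V(v)=\partial f(v)+N_V(v)$. This mapping has a closed graph. A point $v$ is *critical* if $0\in\partial f_V(v)$. For $g\in\partial f(x)$ and $\zeta\in\partial f_V(v)$,

$$\langle g-\zeta,x-v\rangle\ge-\mu\|x-v\|^2-(\|\zeta\|+L)\rho(x). \tag{2}$$

Indeed, write $\zeta=g'+\nu$ with $g'\in\partial f(v)$ and $\nu\in N_V(v)$. Then $\langle g-g',x-v\rangle\ge-\mu\|x-v\|^2$ and $\langle\nu,x-v\rangle\le\|\nu\|\rho(x)$.

For $0<\alpha<1/\mu$, the Moreau envelope is

$$\Phi(x)=\min_{v\in V}\{f(v)+\|x-v\|^2/(2\alpha)\}.$$

The minimizer $\hat x$ is unique and Lipschitz in $x$. The vector $G(x)=(x-\hat x)/\alpha$ belongs to $\partial f_V(\hat x)$ and vanishes exactly at critical points.

We use the following standard facts [19, Chapter III]. From each point of $V$ there starts a unique *descent trajectory* $\dot\gamma\in-\partial f_V(\gamma)$. It depends continuously on the initial point and satisfies $\|\dot\gamma\|\le L$. Along any Lipschitz curve in $V$, we have $df(\gamma)/d\tau=\langle\zeta,\dot\gamma\rangle$ almost everywhere for all $\zeta\in\partial f_V(\gamma)$. Hence, by LaSalle's principle, the limit set of a descent trajectory is a connected set of critical points.

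For $v,w\in V$, let $\Gamma(v,w)$ be the least $\ell$ such that $v$ and $w$ lie in one connected component of $V\cap\{f\le\ell\}$. Clearly,

$$\Gamma(v,w)\le\max\{\Gamma(v,u),\Gamma(u,w)\}. \tag{3}$$

The *critical depth* is

$$c_*=\sup_{v\in V}\inf_{w\in Z}\,[\Gamma(v,w)-f(v)].$$

**Condition 1.** The critical set has finitely many connected components, and any two points of a component are joined by a Lipschitz curve in that component.

Condition 1 holds if $f$ is convex. It also holds if $f$ and $V$ are semialgebraic, since the critical set is then compact and semialgebraic. For arbitrary $f$ and $V$, it holds for $f-\langle a,\cdot\rangle$ for almost every $a\in E$. Indeed, $a\in\partial f_V(v)$ is equivalent to $G(v+\alpha a)=a$. By the area formula, almost every value of the Lipschitz mapping $G$ has finitely many preimages in each ball.

Fix positive deterministic sequences $\lambda_s\to0$ and $\theta_s$, with $t_s\to\infty$ and $\theta_s$ bounded. Put $\sigma_s=\sqrt{2\lambda_s\theta_s}$. Let $\{\mathcal F_s\}$ be a filtration, and let $\xi^s$ be a standard Gaussian vector that is $\mathcal F_{s+1}$-measurable and independent of $\mathcal F_s$. We write $\mathsf P_s$ and $\mathsf E_s$ for probability and expectation given $\mathcal F_s$.

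**Definition 1.** An adapted sequence $\{x^s\}$, with adapted $g^s\in\partial f(x^s)$ and $z^s=-\lambda_sg^s+\sigma_s\xi^s$, is a *disturbed Fejer process* if

$$\|x^{s+1}-v\|\le\|x^s+z^s-v\|\quad\text{for all }v\in V. \tag{4}$$

The operators in (1) may thus be discontinuous and may depend on the whole history.

**Definition 2.** The process is *attracted to $V$* if, for all $\varepsilon,M>0$,

$$\mathsf P\{\rho(x^s)>\varepsilon\text{ for some }s\text{ with }t_s\ge t\}=O(t^{-M}),\quad t\to\infty.$$

This prescribes no rate of decrease for $\rho(x^s)$. It is verified for particular methods in Section 5.

Finally, if $\sigma_s^2\ln t_s\to0$, then, for all $\varepsilon,M>0$,

$$\sum_{s:\,t_s\ge t}\mathsf P\{\sigma_s\|\xi^s\|>\varepsilon\}=O(t^{-M}). \tag{5}$$

Indeed, each term is at most $2^{n/2}\big(e^{-\varepsilon^2/(8\sigma_s^2)}\big)^2$, and $e^{-\varepsilon^2/(8\sigma_s^2)}$ is both $O(\lambda_s)$ and $O(t_{s+1}^{-M-1})$.

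## 2. BEHAVIOR OF THE PROCESS ON BOUNDED TIME INTERVALS

In this section and the next, $\theta_s\ln t_s\to c\in(0,\infty)$, so that (5) holds.

Call a process *$\varepsilon$-confined from time $t_0$* if $\rho(x^s)\le\varepsilon$ whenever $t_s\ge t_0$. From here on, $t_0$ denotes such a starting time, and $\varepsilon\le1$. Any process can be confined as follows. At the first violation, replace $x^s$ by $\Pi_Vx^s$. Afterwards, put $x^{s+1}=\Pi_V(x^s+z^s)$, using subgradients of least norm. This preserves (4). A process attracted to $V$ differs from its confined version with probability $O(t_0^{-M})$ for every $M$.

In the two lemmas below, the process is $\varepsilon$-confined from time $t_0\le t$, and

$$t\le t_s\le8t,\qquad \Lambda=t^{1/c}.$$

The requirements on $\varepsilon$ and $t$ depend neither on the process nor on $s$. Therefore, $s$ may also be a stopping time.

**Definition 3.** A *route* is an $L$-Lipschitz curve $\gamma:[0,T]\to V$ together with a measurable selection $\zeta\in\partial f_V(\gamma)$ such that $\|\zeta\|\le L$. Its *action* is

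$$S=\frac14\int_0^T\|\dot\gamma+\zeta\|^2d\tau.$$

**Lemma 1.** *Let $T,r,\eta>0$. Take $\varepsilon$ sufficiently small and then $t$ sufficiently large. For every $\mathcal F_s$-measurable route with $\gamma(0)=\Pi_Vx^s$ and every $j\ge s$ with $t_j\le t_s+T$,*

$$\mathsf P_s\{\|x^j-\gamma(t_j-t_s)\|<r\}\ge\Lambda^{-S-\eta}.$$

**Proof.** For $s\le i<j$, let $I_i=[t_i-t_s,t_{i+1}-t_s]$ and $b^i=\sigma_i^{-1}\int_{I_i}(\dot\gamma+\zeta)d\tau$. Let $\mathsf Q$ have density $\prod_i\exp(\langle b^i,\xi^i\rangle-\|b^i\|^2/2)$ with respect to $\mathsf P_s$. Under $\mathsf Q$, the vector $\tilde\xi^i=\xi^i-b^i$ is standard Gaussian given $\mathcal F_i$. By the Cauchy–Schwarz inequality, the relative entropy of $\mathsf Q$ is

$$H=\frac12\sum_i\|b^i\|^2\le S\max_i\theta_i^{-1}=(1+o(1))S\ln\Lambda.$$

Put $e^i=x^i-\gamma(t_i-t_s)$. Applying (4) with $v=\gamma(t_{i+1}-t_s)$ gives

$$\|e^{i+1}\|\le\Big\|e^i-\int_{I_i}(g^i-\zeta)d\tau+\sigma_i\tilde\xi^i\Big\|.$$

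Square this inequality and apply (2) with $v=\gamma(\tau)$. Since $\gamma$ moves by at most $L\lambda_i$ on $I_i$,

$$\mathsf E_{\mathsf Q}\|e^{i+1}\|^2\le(1+4\mu\lambda_i)\mathsf E_{\mathsf Q}\|e^i\|^2+C\lambda_i(\varepsilon+\lambda_i+\theta_i),$$

where $C=C(n,\mu,L)$. As $\|e^s\|\le\varepsilon$, the Gronwall and Chebyshev inequalities show that the event $A=\{\|e^j\|<r\}$ has $\mathsf Q$-probability as close to one as desired. The lemma follows from the entropy inequality $\mathsf Q(A)\ln(1/\mathsf P_s(A))\le H+\ln2$ and the bound $S\le L^2T$. ∎

**Lemma 2.** *Let $T,r,\eta,M>0$. There is $T'\ge T+2$ such that the following holds for sufficiently small $\varepsilon$ and then sufficiently large $t$.*

(a) *For $h\le M$, the $\mathsf P_s$-probability that $f(x^j)\ge f(x^s)+h$ for some $j$ with $t_s\le t_j\le t_s+T'$ is at most $\Lambda^{-h+\eta}$.*

(b) *The $\mathsf P_s$-probability that all $x^j$ with $t_s+T\le t_j\le t_s+T'$ are at distance at least $r$ from the critical set is at most $\Lambda^{-M}$.*

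**Proof.** Choose $\alpha$ with $\mu\alpha\le1/6$ and $3\mu\alpha M+5\alpha L^2\le\eta$. Let $\rho(x)\le\varepsilon\le\alpha L$. The Lipschitz property gives $|\Phi(x)-f(x)|\le2\alpha L^2$. Also, $\hat x=\Pi_V(x-\alpha g')$ for some $g'\in\partial f(\hat x)$, so $\|G(x)\|\le L+\varepsilon/\alpha\le2L$.

Write $G^i=G(x^i)$. Using (2) and (4) with $v=\hat x^i$, we obtain

$$\langle g^i,G^i\rangle\ge(1-\mu\alpha)\|G^i\|^2-3L\varepsilon/\alpha,$$

$$\Phi(x^{i+1})-\Phi(x^i)\le\langle G^i,z^i\rangle+\frac{\|z^i\|^2}{2\alpha}\le-\lambda_i\langle g^i,G^i\rangle+\sigma_i\langle G^i,\xi^i\rangle+\frac{\lambda_i^2L^2+\sigma_i^2\|\xi^i\|^2}{\alpha}.$$

Let $\beta=(1-3\mu\alpha)\ln\Lambda$. For large $t$, we have $\beta\theta_i\le1-2\mu\alpha$ for all $i\ge s$. Apply the identity

$$\ln\mathsf E\,e^{\langle a,\xi\rangle+b\|\xi\|^2}=\frac{\|a\|^2}{2(1-2b)}-\frac n2\ln(1-2b)$$

with $a=\beta\sigma_iG^i$ and $b=\beta\sigma_i^2/\alpha\le2\lambda_i/\alpha$. Its right-hand side is $\beta\lambda_i(\beta\theta_i\|G^i\|^2+o(1))$. Consequently, for large $t$,

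$$\ln\mathsf E_i\,e^{\beta(\Phi(x^{i+1})-\Phi(x^i))}\le\beta\lambda_i\big(-\mu\alpha\|G^i\|^2+4L\varepsilon/\alpha\big).$$

Thus, $e^{\beta R_j}$ is a supermartingale, where

$$R_j=\Phi(x^j)-\Phi(x^s)+\mu\alpha\sum_{i=s}^{j-1}\lambda_i\|G^i\|^2-\frac{4L\varepsilon}{\alpha}(t_j-t_s).$$

Hence, $\mathsf P_s\{\sup_jR_j\ge h\}\le e^{-\beta h}$ for every $h$.

By compactness, $\|G\|\ge\kappa>0$ at the points of $\{\rho\le1\}$ at distance at least $r$ from the critical set. Choose $T'$ and then $\varepsilon$ so that

$$\mu\alpha\kappa^2(T'-T-2)\ge2M+\Omega+5\alpha L^2,\qquad 4L\varepsilon T'/\alpha\le\alpha L^2.$$

The event in (a) implies $\sup R_j\ge h-5\alpha L^2$, and the event in (b) implies $\sup R_j\ge2M$. Both assertions follow from the choice of $\alpha$. ∎

## 3. CONVERGENCE TO THE GLOBAL MINIMUM

**Theorem 1.** *Let $V$ be convex and compact, $f$ be weakly convex, and Condition 1 hold. Let $\{x^s\}$ be a disturbed Fejer process attracted to $V$, with $\lambda_s\to0$, $t_s\to\infty$, and $\theta_s\ln t_s\to c\in(0,\infty)$.*

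(i) *If $c>c_*$, then the distance from $x^s$ to $Z$ tends to zero in probability and, for every $\delta>0$,*

$$\mathsf P\{f(x^s)\ge f_*+\delta\}\le t_s^{-\delta/c+o(1)}. \tag{6}$$

*Equality holds in* (6) *if $f_*+\delta$ is smaller than $\max_Vf$ and than every critical value other than $f_*$.*

(ii) *If $c<c_*$, then, with positive probability, no limit point of $\{x^s\}$ belongs to $Z$.*

**Proof.** *Step 1. The graph of critical components.* Call the components $K_a$ of the critical set *sites*. By Condition 1 and the chain rule, $f$ has a constant value $f_a$ on $K_a$, called its *height*. Likewise, $\Gamma$ has a constant value $\Gamma_{ab}$ on $K_a\times K_b$. The set $Z$ is the union of the sites of height $f_*$, called *ground sites*.

Each descent trajectory has its limit set in one site. If this site is $a$ for the initial point $v$, then (3) gives $\Gamma(v,w)-f(v)\le\Gamma_{ab}-f_a$ for $w\in K_b$. Therefore,

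$$c_*=\max_a\ \min_{b\text{ ground}}(\Gamma_{ab}-f_a). \tag{7}$$

Fix a small $\eta\in(0,1/5)$. Choose $r$ with $4L^2r\le\eta$ such that the open $r$-neighborhoods $O_a$ of the sites are disjoint. For $p\ne q$, write $p\searrow q$ if a descent trajectory starting in $O_p\cap V$ has limit site $q$. In this case, call $p$ and $q$ *adjacent*.

For small $r$, the relation $p\searrow q$ implies $f_q<f_p$. To see this, let $3r_0$ be the least distance between sites, and let $r<r_0$. The trajectory crosses the shell $r_0\le\operatorname{dist}(\cdot,K_p)\le2r_0$, where its speed is at least some $\kappa_0>0$ independent of $r$. Hence, $f_q\le f_p+Lr-\kappa_0r_0<f_p$.

Any two sites $a$ and $b$ are joined by a path of adjacent sites with heights at most $\Gamma_{ab}$. Indeed, let $W$ be the component of $V\cap\{f\le\Gamma_{ab}\}$ that contains them. Descent trajectories do not leave $W$. If the trajectory from $v\in W$ has limit site $p$, then trajectories from nearby points enter $O_p$, so their limit sites equal $p$ or are adjacent to it. In the graph of sites lying in $W$, the component containing the limit site is therefore a locally constant function of $v$. Since $W$ is connected, this graph is connected.

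*Step 2. The embedded chain.* For adjacent $a$ and $b$, every point of $O_a\cap V$ is joined to $K_b$ by a route of action at most $(f_b-f_a)^++3\eta$. It consists of the following pieces:

- a segment leading to a fixed finite $r$-net of $K_a$;
- a curve inside $K_a$;
- a segment leading to the trajectory that defines the adjacency;
- a finite part of this trajectory, followed forward or backward;
- a segment leading to $K_b$.

The segments have total length at most $4r$. At unit speed, with $\zeta\in\partial f$, they cost at most $4L^2r\le\eta$. Sufficiently slow motion inside $K_a$, with $\zeta=0$, costs at most $\eta$. The trajectory costs nothing when followed forward. When it is followed backward, $\zeta=\dot\gamma$, and the action equals the increase in $f$, which is at most $f_b-f_a+Lr$. The durations of these routes have a common bound $T\ge1$. We extend each route by resting at its endpoint, at no cost.

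Put $M=2c+\delta+\Omega+1$, with $\delta=0$ in part (ii), and take $T'$ from Lemma 2. Take $\varepsilon\le r/3$ small enough for both lemmas, and confine the process from a large time $t_0$.

Suppose that $x^i\in O_a$, $x^{i'}\in O_b$, and $\|z^j\|\le\varepsilon$ for $i\le j<i'$. Then

$$\max_{i\le j\le i'}f(x^j)>\Gamma_{ab}-\eta. \tag{8}$$

Indeed, (4) gives $\|\Pi_Vx^{j+1}-\Pi_Vx^j\|\le2\varepsilon$. The polygonal line through these projections, extended to $K_a$ and $K_b$, lies in $V$ within distance $r$ of the iterates.

Let $s_0$ be the first index with $t_{s_0}\ge t_0$. Given $s_k$, write $\tau_k=t_{s_k}$. Let $s_{k+1}$ be the first $j$ with $t_j\ge\tau_k+T$ and $x^j\in\bigcup_aO_a$, and let $U_{k+1}$ be the corresponding site. We say that the chain $\{U_k\}$ *fails*, and terminate it, if no such $j$ occurs by time $\tau_k+T'$ or if $\|z^i\|>\varepsilon$ for some $s_k\le i<s_{k+1}$.

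Let $t\ge t_0$ and $\Lambda=t^{1/c}$. We write $X\lesssim Y$ if $X\le\Lambda^{C\eta}Y$ for all large $t$, where $C$ depends only on $f$ and $V$. This notation absorbs factors such as $T'$ and $\ln t$.

For $\tau_k\in[t,8t]$, the conditional probability of failure is at most $2\Lambda^{-M}$, by Lemma 2(b) and (5). On $\{U_k=a\}$, we have

$$\mathsf P_{s_k}\{U_{k+1}=b\}\lesssim\Lambda^{f_a-\Gamma_{ab}}\quad\text{for every }b, \tag{9}$$

$$\mathsf P_{s_k}\{U_{k+1}=b\}\gtrsim\Lambda^{-(f_b-f_a)^+}\quad\text{for }b\text{ adjacent to }a. \tag{10}$$

Estimate (9) follows from (8) and Lemma 2(a). Estimate (10) follows from Lemma 1, applied on $[0,T+1]$ to the routes above, after subtracting the probability of failure.

*Step 3. Balance of visits.* Observe the chain from a stopping time with $\tau_k\ge t$ up to, but not including, a later stopping time. The observation also ends at a failure or when $\tau_k>8t$. Let $J_a$ be the expected number of observed visits to $a$, given the past at the start. We claim that

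$$\Lambda^{f_a}J_a\lesssim\Lambda^{f_b}J_b+\Lambda^{\Gamma_{ab}}. \tag{11}$$

We use induction on the finitely many values of $\Gamma_{ab}$. By Step 1, it suffices to prove, for $p\searrow q$ with $f_p\le\Gamma_{ab}$, that

$$\Lambda^{f_q}J_q\lesssim\Lambda^{f_p}(J_p+1),\qquad \Lambda^{f_p}J_p\lesssim\Lambda^{f_q}J_q+\Lambda^{f_p}.$$

The number of transitions from $q$ to $p$ exceeds the number of visits to $p$ by at most one. Together with (10), this gives the first inequality.

For the second, let $A=\{a':\Gamma_{a'q}<f_p\}$. This set contains $q$ but not $p$. By (3), $\Gamma_{a'b'}\ge f_p$ for $a'\in A$ and $b'\notin A$. The number of entries into $A$ exceeds the number of transitions from $A$ to the other sites by at most one. Hence, (9) and (10) give

$$J_p\lesssim1+\sum_{a'\in A}J_{a'}\Lambda^{f_{a'}-f_p}.$$

The induction hypothesis applies to the pairs $(a',q)$ and yields the second inequality. This proves (11). In particular, if the observation ends no later than the first visit to $b$, then

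$$J_a\lesssim\Lambda^{\Gamma_{ab}-f_a}. \tag{12}$$

*Step 4. Excursions.* An *excursion* is an observation that starts at a site $o$ and ends at the next visit to a site of height at most $f_o$. As before, it is cut off at a failure or at time $8t$. We claim that, for an excursion,

$$J_a\lesssim\Lambda^{f_o-f_a}\quad\text{for every }a. \tag{13}$$

We use induction on $\ell=\Gamma_{oa}$. If $\ell=f_o$, then $f_a\le f_o$ and $J_a\le1$. Otherwise, the excursion can visit $a$ only after leaving $A=\{a':\Gamma_{oa'}<\ell\}$. By (3), (9), and the induction hypothesis, it leaves $A$ for another site with probability

$$\lesssim\sum_{a'\in A}J_{a'}\Lambda^{f_{a'}-\ell}\lesssim\Lambda^{f_o-\ell}.$$

After that, by (12) with $b=o$, the expected number of visits to $a$ is $\lesssim\Lambda^{\ell-f_a}$. Multiplying these bounds proves (13).

*Step 5. Proof of* (i). Given a large $s$, take $t_0=t=t_s/4$. By (7) and (12), from any state, the expected number of steps until the chain reaches a ground site, fails, or passes time $8t$ is $\lesssim\Lambda^{c_*}$. For small $\eta$, this number is at most $t^{1-\kappa}$ with some $\kappa>0$.

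Apply Markov's inequality to successive blocks of $\lceil2t^{1-\kappa}\rceil$ steps. The probability of surviving until time $2t$ without visiting a ground site is then smaller than every power of $1/t$. The probability of a failure before time $8t$ is $O(\Lambda^{c-M})$. Both events may be discarded.

Let $\ell_0=f_*<\ell_1<\dots$ be the critical values. For an integer $y\le4t$, let $P_m(y)$ be the probability that there is a step $k$ such that $\tau_k\in[y,y+1)$, the height of $U_k$ is at least $\ell_m$, and a ground site has been visited by step $k$. Each such interval contains at most one $\tau_k$. We claim that, uniformly in $y$,

$$P_m(y)\lesssim\Lambda^{f_*-\ell_m}. \tag{14}$$

This is trivial for $m=0$. Given a step $k$ counted in $P_{m+1}(y)$, let $k'$ be the last earlier step of height at most $\ell_m$. Suppose that this height is $\ell_i$ and that $\tau_{k'}\in[y',y'+1)$. Then $y'<y$, and the excursion starting at $k'$ makes at least $(y-y')/(2T')$ visits to heights at least $\ell_{m+1}$. By (13), Markov's inequality, and induction,

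$$P_{m+1}(y)\lesssim\sum_{i\le m}\ \sum_{t-1<y'<y}P_i(y')\,\Lambda^{\ell_i-\ell_{m+1}}\frac{2T'}{y-y'}\lesssim\Lambda^{f_*-\ell_{m+1}},$$

since the harmonic sum is $O(\ln t)$. This proves (14).

Outside the discarded events, some step $k$ has $\tau_k\in[t_s-T',t_s]$. If its height is $\ell_m$, Lemma 2(a) shows that the conditional probability of $f(x^s)\ge f_*+\delta$ is $\lesssim\Lambda^{\ell_m-f_*-\delta}$. Multiply by (14) and sum over $m$ and over at most $T'+2$ values of $y$. This gives

$$\mathsf P\{f(x^s)\ge f_*+\delta\}\lesssim\Lambda^{-\delta}.$$

The confined and original processes differ with probability smaller than every power of $1/t$, and $\eta$ is arbitrary. Hence, (6) holds. Since $\rho(x^s)\to0$ almost surely, compactness gives convergence to $Z$ in probability.

For the equality, let $f_*+\delta+\eta$ be smaller than $\max_Vf$ and than the other critical values. For each ground site $o$, let $v_o$ be the first point with $f(v_o)=f_*+\delta+\eta$ on a segment from $K_o$ to a maximizer. By Step 1, the limit site of $v_o$ is joined to $o$ by a path of ground sites. Adjacent sites have different heights, so this limit site is $o$.

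As in Step 2, there are routes from $O_o\cap V$ to $v_o$ of action at most $\delta+4\eta$ and duration at most some $T''$. Decrease $\varepsilon$ so that Lemma 1 applies on $[0,T''+T']$. By (14), with probability tending to one, the first step with $\tau_k\ge t_s-T''-T'$ is at a ground site. Insert a pause at that site so that the route arrives at time $t_s$. Lemma 1 then gives $\mathsf P\{f(x^s)\ge f_*+\delta\}\gtrsim\Lambda^{-\delta}$.

*Step 6. Proof of* (ii). Choose a site $o$ attaining the maximum in (7). Put

$$\ell=f_o+c_*,\qquad A=\{a:\Gamma_{oa}<\ell\}.$$

The set $A$ contains no ground site. By (3), $\min_{b\text{ ground}}\Gamma_{ab}=\ell$ for $a\in A$, so (7) gives $f_a\ge f_o$ on $A$. Let $A_0$ consist of the sites in $A$ of height $f_o$. Let $\Delta>0$ be the least gap between critical values.

Consider an excursion that starts in $A_0$ during $[t,2t]$. Call it *bad* in any of the following cases.

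- Some iterate during it satisfies $f(x^j)\ge\ell-\eta$. By (13) and Lemma 2(a), this has probability $\lesssim\sum_aJ_a\Lambda^{f_a-\ell}\lesssim\Lambda^{-c_*}$.
- The chain fails. This has probability $O(\Lambda^{c-M})$.
- It is cut off at time $8t$. It then makes at least $t/T'$ visits to heights above $f_o$. By (13), this has probability $\lesssim\Lambda^{-\Delta}/t$.

By (8), an excursion that is not bad never enters $O_b$ for $b\notin A$. It therefore ends in $A_0$, where the next excursion starts.

At most $t+1$ excursions start during $[t,2t]$. The probability that one of them is bad is

$$\lesssim\Lambda^{c-c_*}+\Lambda^{2c-M}+\Lambda^{-\Delta}.$$

For small $\eta$, this is at most a negative power of $t$. Sum over $t=2^mt_0$, $m\ge0$. If $t_0$ is large, then, after any visit to $A_0$, the process avoids the $r$-neighborhood of $Z$ forever with conditional probability at least $1/2$.

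The graph of sites is connected. By (10), the chain reaches $A_0$ with probability at least $t_0^{-C'}$, where $C'$ does not depend on $t_0$. The confined and original processes differ with probability $o(t_0^{-C'})$. Taking $t_0$ large completes the proof. ∎

The theorem does not treat the borderline case $c=c_*$, and we do not know whether Condition 1 can be dropped. Estimate (6) is asymptotic: the index from which it becomes effective depends on the process.

## 4. THE LIMIT DISTRIBUTION AT A CONSTANT TEMPERATURE

For a set with interior points, the limit law itself is independent of the operators. Condition 1 is not needed here. The proof adapts the coupling used in [13] for exact projections.

**Theorem 2.** *Let the convex compact set $V$ have interior points, $f$ be weakly convex, and $\theta_s=\theta>0$. If a disturbed Fejer process satisfies $\rho(x^s)\to0$ almost surely, then the law of $x^s$ converges weakly to the distribution on $V$ with density proportional to $e^{-f/\theta}$.*

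**Proof.** Let $f_h$ be a mollification of $f$ of radius $h\le1$. It is weakly convex with the same $\mu$, and $|f_h-f|\le Lh$ on $\{\rho\le1\}$. Consider the reflected diffusion in $V$

$$dX=-\nabla f_h(X)d\tau+\sqrt{2\theta}\,dW-\nu\,dl,$$

where $l$ is the boundary local time and $\nu$ is an outer unit normal. This equation has a unique strong solution [20], and the law $\pi_h\propto e^{-f_h/\theta}$ on $V$ is invariant [12, 13]. Itô's formula for the squared distance to an interior point gives $\mathsf E\,l_T\le C(1+T)$.

The law of $X$ converges to $\pi_h$ in total variation, uniformly in $h$ and in the initial point. Indeed, at some fixed time, the transition density of reflected Brownian motion is bounded below [21]. Since $\|\nabla f_h\|\le L$, Girsanov's theorem and the Cauchy–Schwarz inequality show that, at this time, $X$ lies in any given set of at least half the volume of $V$ with probability at least some $\kappa>0$. Any two transition laws are therefore within $1-\kappa$ in total variation. Given $\eta>0$, fix $T$ after which the distance to $\pi_h$ is at most $\eta$.

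For large $j$, let $s$ be the last index with $t_s\le t_j-T$. Using independent Brownian bridges, construct $W$ with $W(t_{i+1})-W(t_i)=\sqrt{\lambda_i}\,\xi^i$. Start $X$ at time $t_s$ from $\Pi_Vx^s$. On $[t_i,t_{i+1})$, put

$$Y(\tau)=x^i-(\tau-t_i)g^i+\sqrt{2\theta}\,(W(\tau)-W(t_i)).$$

Let $\omega$ be the supremum of $\rho(x^i)+\|Y(\tau)-x^i\|$ over these intervals with $s\le i<j$. Then $\omega\to0$ in probability as $j\to\infty$.

On $\{\omega\le1\}$, adding the subgradient inequalities for $f$ and $f_h$ gives

$$\langle g^i-\nabla f_h(X),x^i-X\rangle\ge-\mu\|x^i-X\|^2-2Lh.$$

Also, $\langle Y-X,\nu\rangle\le\rho(Y)\le\omega$. Between the grid times, therefore,

$$d\|Y-X\|^2\le\big[2\mu\|Y-X\|^2+C(h+\omega)\big]d\tau+2\omega\,dl.$$

At the grid times, $\|Y-X\|$ does not increase, by (4). Gronwall's inequality yields

$$\|x^j-X(t_j)\|^2\le C_T(h+\omega+\omega l),$$

where $l$ is the local time accumulated on $[t_s,t_j]$. Let $j\to\infty$, then $h\to0$, and then $\eta\to0$. ∎

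Without interior points, the limit law does depend on the operator. Let $V=[0,e]$, where $\|e\|=1$ and $n\ge2$, and let $f=0$. For the exact projection, Theorem 2 in dimension one gives the uniform law.

The operator $F(y)=\min\{1,\|y\|\}e$ is also Fejer and maps $E$ onto $V$. By rotational invariance, $\|x^s\|$ then has the law of the norm of the projected random walk in the unit ball. By Theorem 2, its limit density is $n\tau^{n-1}$ on $[0,1]$. Thus, the threshold in Theorem 1 is common to all Fejer operators even on sets where the limit distribution is not.

## 5. APPLICATION: GLOBAL OPTIMIZATION WITH DECOMPOSITION OF THE CONSTRAINTS

Let $B$ be a closed ball containing $V$. Consider the method

$$x^{s+1}=\Pi_BF_s(x^s-\lambda_sg^s+\sigma_s\xi^s),\qquad x^0\in B, \tag{15}$$

with Fejer operators $F_s$. The projection onto $B$ preserves (4) and keeps $x^s$ and $g^s$ bounded. When $V=\bigcap_iV_i$ with closed convex $V_i$, we write $\Pi_i$ for the projector onto $V_i$. We consider three rules.

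**Rule A.** For every $\varepsilon>0$, there is $\kappa>0$ such that $\rho(F_s(y))\le\rho(y)-\kappa$ for all $s$ whenever $\varepsilon\le\rho(y)\le1/\varepsilon$.

By compactness, this covers every locally strongly Fejer operator in the sense of [2]. It also covers projection onto the farthest of finitely many sets, and every firmly nonexpansive operator with fixed point set $V$, since then $\rho(F(y))^2\le\rho(y)^2-\|y-F(y)\|^2$. In particular, $F$ may be the proximal mapping of a convex function whose set of minimizers is $V$.

**Rule B.** The family $\{V_i\}$ is finite, and $F_s=\sum_iw_i^s\Pi_i$ is a convex combination. There are $p$ and $w>0$ such that every index receives a weight of at least $w$ at some iteration among any $p$ consecutive ones.

This includes the cyclic, intermittent, and parallel methods.

**Rule C.** The family $\{V_i\}$ is finite or countable, and $V$ has interior points. The operator is $F_s=\Pi_{i_s}$, where $i_s$ is $\mathcal F_s$-measurable and $x^s\notin V_{i_s}$ whenever $x^s\notin V$.

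It is asserted in [2] that the violated constraint may be chosen arbitrarily. Without noise, this can fail. In the plane, take $f=0$, $V_1=\{x_2\le0\}$, and $V_2=\{x_2\ge x_1\}$, and let $V_3=V$ be the disk of radius $1/2$ centered at $(-2,-1)$. Starting from $(1,0)$, alternate $\Pi_2$ and $\Pi_1$. Each chosen constraint is violated, but the iterates tend to $0\notin V$. The next theorem shows that the random term removes this obstacle. It acts much as overrelaxation does in finitely convergent feasibility methods [22].

**Theorem 3.** *Let $\lambda_s\to0$ and $t_s\to\infty$. Suppose that either $\theta_s\ln t_s\to c\in(0,\infty)$ or $\theta_s$ is constant. If $\theta_s$ is constant or Rule C is used, assume also that $\lambda_s\ln^2t_s\to0$. Then, under each of Rules A–C, process* (15) *is attracted to $V$.*

**Proof.** Under Rules A and B, estimate (5) reduces the proof to a deterministic assertion: for every $\varepsilon>0$, there is $m$ such that $\rho(x^{s+m})\le\varepsilon$ whenever $\|z^j\|\le m^{-2}$ for $s\le j<s+m$.

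Suppose that this fails for arbitrarily large $m$. Since $\rho(x^{j+1})\le\rho(x^j+z^j)\le\rho(x^j)+m^{-2}$, we have $\rho(x^j+z^j)\ge\varepsilon/2$ throughout the corresponding blocks. Under Rule A, the distance then decreases by at least $\kappa-m^{-2}$ at every step, which contradicts boundedness.

Under Rule B, a diagonal limit of the blocks is an undisturbed sequence obeying the same rule, with $\rho(x^j)\ge\varepsilon/2$ for all $j$. For this sequence and $v\in V$,

$$\|x^{j+1}-v\|^2\le\|x^j-v\|^2-\sum_iw_i^j\|x^j-\Pi_ix^j\|^2.$$

The last sum tends to zero, and hence so does $x^{j+1}-x^j$. The condition on the weights now gives $x^j-\Pi_ix^j\to0$ for every $i$. Thus, $\rho(x^j)\to0$, a contradiction.

Consider Rule C. Let $V$ have diameter $D$ and contain the ball of radius $r_0$ centered at $v_0$. For $\varepsilon\in(0,1)$, put

$$V'=(1-\varepsilon)V+\varepsilon v_0,\qquad \psi(x)=\operatorname{dist}(x,V')^2.$$

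Then $\rho^2\le\psi$ everywhere, and $\psi\le\varepsilon^2D^2$ on $V$. The ball of radius $\varepsilon r_0$ centered at $v=\Pi_{V'}x^s$ lies in every $V_i$. Therefore, for every $y$,

$$\|\Pi_iy-v\|^2\le\|y-v\|^2-2\varepsilon r_0\|y-\Pi_iy\|.$$

If $x^s\notin V$, let $e$ be the unit vector along $x^s-\Pi_{i_s}x^s$. Otherwise, put $e=0$. The distance from $x^s+z^s$ to $V_{i_s}$ is at least $\langle e,z^s\rangle^+$. It follows that

$$\psi(x^{s+1})-\psi(x^s)\le\sigma_sY_s+C\lambda_s(1+\|\xi^s\|^2),$$

where $Y_s=2\langle x^s-v,\xi^s\rangle-2\varepsilon r_0\langle e,\xi^s\rangle^+$. We have $|Y_s|\le C\|\xi^s\|$. Moreover, $\mathsf E_sY_s$ equals $-2\varepsilon r_0/\sqrt{2\pi}$ if $x^s\notin V$ and is zero otherwise.

Fix $M>0$. Put $\beta=M\ln t$ and $\Xi_s=\exp\big(\beta(\psi(x^s)-\varepsilon^2D^2)\big)$. As $t\to\infty$, we have $\beta\sigma_s\to0$ and $\lambda_s/\sigma_s\to0$, uniformly for $t_s\ge t/2$. The inequality $e^u\le1+u+u^2e^{|u|}$ gives

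$$\mathsf E_s\Xi_{s+1}\le\Xi_s\big[1+\beta\sigma_s\mathsf E_sY_s+C(\beta\lambda_s+\beta^2\sigma_s^2)\big].$$

For large $t$, the bracket is at most $1-\lambda_s$ if $x^s\notin V$. If $x^s\in V$, then $\Xi_s\le1$. In both cases,

$$\mathsf E_s\Xi_{s+1}\le(1-\lambda_s)\Xi_s+C\beta^2\lambda_s.$$

Since $\Xi_s$ is bounded by a power of $t$, iterating over $[t/2,t]$ gives $\mathsf E\Xi_s=O(\beta^2)$ at the first index with $t_s\ge t$. On $[t,2t]$, the sequence $\Xi_s+C\beta^2(2t-t_s)$ is a nonnegative supermartingale. Hence,

$$\mathsf P\{\rho(x^s)^2>\varepsilon^2(1+D^2)\text{ for some }s\text{ with }t_s\in[t,2t]\}=O(t^{1-M\varepsilon^2}\ln^2t).$$

Since $\varepsilon$ and $M$ are arbitrary, summation over dyadic intervals completes the proof. ∎

**Corollary 1.** *Let $V$ be convex and compact, $f$ be weakly convex, and Condition 1 hold. Run* (15) *under any of Rules A–C with $\lambda_s=(s+1)^{-1/2}$ and $\theta_s=2c/\ln(s+2)$. If $c>c_*$, then $x^s$ converges to $Z$ in probability and, for every $\delta>0$,*

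$$\mathsf P\{f(x^s)\ge f_*+\delta\}\le s^{-\delta/(2c)+o(1)}.$$

*If $0<c<c_*$, then, with positive probability, no limit point belongs to $Z$.*

This follows from Theorems 1 and 3, since $t_s\sim2\sqrt s$. The critical depth need not be known exactly, because $c_*\le\max_Vf-f_*\le L\operatorname{diam}V$.
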